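# Selection Theorems for Large State Spaces: Low Average Regret on Collision Bets Forces a Whole Transition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Does competence still force a world model when the world is large? Nayebi (2026) proved that average normalized regret $\bar\delta$ on binary bets about $n$ transition attempts determines the average entry of the transition kernel to within $O(n^{-1/2}+\bar\delta)$. With $d$ states, however, every kernel achieves average entry error at most $2/d$. We recover whole next-state distributions, with error independent of $d$.

For finite, fully observed, communicating environments and stochastic policies, we construct a distribution of binary bets, each settled with an independent lottery. For $n\ge2$, average regret $\bar\delta\le1/16$ on these bets determines the kernel to average total variation error $9\sqrt{\bar\delta/n}$. A variant gives the same rate for large enough $n$ whenever $\bar\delta$ is bounded away from $1/4$ from below. Among binary $n$-attempt bets, both this rate and the threshold $1/4$ are optimal. Without lotteries, and for $\bar\delta<1/256$, we obtain error $O(\sqrt{\bar\delta\log d/n}+\log d/n)$. Bets between complementary events, the kind used in Nayebi's theorem, provably lose a factor $\sqrt d$ when $n\ge d$.

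## 1 Introduction

How much of a *large* environment must a competent agent know?

Richens et al. (2025) showed that transition probabilities can be read off a deterministic agent that is nearly optimal on every goal of a given depth. Nayebi (2026, Theorem 1) weakened the hypothesis to a stochastic agent with low *average* regret. The agent's first action is a bet on whether a transition $(s,a)\to s'$ will occur more than a given number of times in $n$ attempts. Average regret $\bar\delta$ then yields an estimate with

$$\mathbb E_{(s,a,s')}\big|\widehat P_{ss'}(a)-P_{ss'}(a)\big|=O(n^{-1/2}+\bar\delta).\tag{1}$$

This average runs over all $d$ successor states. Since rows sum to one, its value is at most $2/d$ for any kernel $\widehat P$. Prediction and planning depend on the total variation error of a whole row, which is $d/2$ times larger. In that metric, even the variance-sensitive form of (1) gives $O(\sqrt{d/n}+d\bar\delta+d/n)$. It is informative only for agents with regret below about $1/d$.

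**Our contribution.** We remove the dependence on $d$. We keep the environment class, stochastic policies, average normalized regret, the single binary commitment and the budget of $n$ attempts. The estimator still sees only first-action probabilities. We change the diagnostic distribution: our *collision bets* pay only if independent repetitions of an experiment agree, and their stakes are random and heavy-tailed.

| Diagnostic family | Regret range | Average total variation error |
|---|---|---|
| Count thresholds (Nayebi, 2026) | any | $O(\sqrt{d/n}+d\bar\delta+d/n)$ |
| Collision bets with a lottery, $n\ge 2$ (Thm. 1) | $\bar\delta\le1/16$ | at most $9\sqrt{\bar\delta/n}$ |
| Bets without a lottery (Thm. 2) | $\bar\delta<1/256$ | $O(\sqrt{\bar\delta\log d/n}+\log d/n)$ |
| Any binary bets (Thm. 3) | any | $\Omega(\sqrt{\bar\delta/n})$ |
| Any complementary bets, $n\ge d$ (Thm. 4) | any | $\Omega(\sqrt{d\bar\delta/n})$ |

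In the metric of (1), Theorem 1 gives error at most $18d^{-1}\sqrt{\bar\delta/n}$. The theorem is proved in the stronger Hellinger distance. That accuracy is also sufficient for low regret on collision bets (Proposition 1), and it controls multi-step predictions (Corollary 1).

**Limits set by the task family.** The change of diagnostics is necessary. No distribution of bets between complementary events can give a guarantee independent of $d$ (Theorem 4). Together, the results support one principle:

> With suitable bets, the accuracy that competence forces is set by horizon and regret, however many states there are.

## 2 Related Work

The closest result is Theorem 1 of Nayebi (2026), whose setting and reduction to binary decisions we adopt. Lotteries appear in that paper's Theorem 3, which recovers individual test probabilities in mean square.

Other recovery theorems bound the regret on *every* goal in a family. Cifuentes (2026) extends the entrywise $O(n^{-1/2})$ bound of Richens et al. (2025) to stochastic agents and hidden states. For deterministic agents with regret below $1/2$, he obtains $O(\log n/n)$. Lu et al. (2026) obtain entrywise error $O(1/n+\delta)$ on certified transitions of deterministic agents. Both papers use bets whose branches are not complementary. Goyal and Yadav (2026) treat POMDPs with positive emissions and deterministic agents with regret $\delta$ on goals of unbounded length. They recover next-observation laws to asymptotic total variation error $\delta/(2-\delta)$, using lotteries built from observations. None of these results applies under an average-regret hypothesis, where Theorem 3 rules out a $1/n$ rate for binary bets at fixed positive regret.

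Several of our tools come from elsewhere. Stable random weights are standard in sketching (Indyk, 2006), and Li et al. (2013) relate signs of Cauchy projections to $\chi^2$ similarity. The diagonal case of our identity (7) is the classical second moment of normalized stable weights (Kingman, 1975; Pitman and Yor, 1997). Frongillo et al. (2015) and Casalaina-Martin et al. (2017) use repeated observations, including their agreement, for elicitation. Averaging binary decisions over a threshold underlies the mixture representation of scoring rules (Schervish, 1989). We also use von Neumann's (1951) fair-bit construction, Plotkin's (1960) counting argument, and paired perturbations as in Paninski (2008). The new step is to match $k$-fold collisions with stable weights of index $1/k$, which turns normalized regret into Hellinger distance.

## 3 Notation and Constants

The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $d=|\mathcal S|\ge2$. Fix an initial state and two distinct marker actions $L,R\in\mathcal A$. A *row* is a pair $z=(s,a)$, and $P_z=P(\cdot\mid s,a)$. A kernel is *communicating* if each state can be reached from each other state with positive probability.

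For distributions $p,p'$, put

$$H^2(p,p')=1-\sum_y\sqrt{p(y)p'(y)},\qquad \mathrm{TV}(p,p')=\tfrac12\|p-p'\|_1.$$

Fix any distribution $\nu$ over rows. For kernels $P,Q$, define

$$h_\nu^2(P,Q)=\mathbb E_{z\sim\nu}H^2(P_z,Q_z),\qquad \mathrm{TV}_\nu(P,Q)=\mathbb E_{z\sim\nu}\mathrm{TV}(P_z,Q_z).$$

Cauchy–Schwarz and Jensen give $\mathrm{TV}_\nu\le\sqrt2\,h_\nu$. For uniform $\nu$, the left side of (1) is $(2/d)\,\mathrm{TV}_\nu(\widehat P,P)$.

Policies are goal-conditioned, measurable in the goal, and may be stochastic and history-dependent. The normalized regret on a goal is $1-V^\pi/V^\star$, where $V^\pi$ and $V^\star$ are the achieved and optimal success probabilities. It is zero if $V^\star=0$. For integers $k\ge2$, write

$$\delta_k=\frac{k-1}{4k}.$$

The letters $c,C$, with or without numerical subscripts, denote positive absolute constants. All proofs are in the appendix.

## 4 World model recovery in large fully observed environments

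### 4.1 Bets and the estimator

**Definition 1 ($n$-attempt bet).** A bet $G$ specifies a schedule of rows $z_1,\dots,z_{n'}$, with $n'\le n$, and payoffs $f_L,f_R:\mathcal S^{n'}\to[0,1]$. Set $T_0=0$ and

$$T_i=\inf\{t>T_{i-1}:(S_t,A_t)=z_i\},\qquad X_i=S_{T_i+1}.$$

The row $z_i$ may be a function of $X_1,\dots,X_{i-1}$. The goal is achieved if $A_0=b\in\{L,R\}$, all $T_i$ are finite, and an independent lottery with success probability $f_b(X)$ succeeds. The agent does not observe the lottery.

The bet is *lottery-free* if its payoffs lie in $\{0,1\}$. It is *complementary* if $f_L+f_R=1$.

The goals in Nayebi's Theorem 1 are both lottery-free and complementary. For any kernel $Q$, define the branch values and their normalized gap by

$$u_b(Q)=\sum_x f_b(x)\prod_iQ_{z_i}(x_i),\qquad g_G(Q)=\frac{u_L(Q)-u_R(Q)}{\max\{u_L(Q),u_R(Q)\}},$$

with $0/0=0$.

**Diagnostic setup.** Let $D$ be a distribution over bets, and let $q_G$ be the probability that the agent opens with $L$ on $G$. Write $g^\pm=\max\{\pm g,0\}$. Our estimator is any kernel under which the agent's bets have least regret:

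$$\widehat P\in\arg\min_Q\mathrm{Reg}(q;Q),\qquad \mathrm{Reg}(q;Q)=\mathbb E_{G\sim D}\big[(1-q_G)g_G(Q)^++q_Gg_G(Q)^-\big].\tag{2}$$

The *conflict* between two kernels is

$$\mathrm{Con}_D(P,Q)=\mathbb E_{G\sim D}\big[\min\{|g_G(P)|,|g_G(Q)|\}\,\mathbf 1\{g_G(P)g_G(Q)<0\}\big].$$

**Lemma 1 (Regret controls conflict).** Let the true kernel $P$ be communicating.

1. The agent's average regret is at least $\mathrm{Reg}(q;P)$. Equality holds if it opens with $L$ or $R$ and then acts uniformly at random.
2. For every $q$ and every kernel $Q$, we have $\mathrm{Reg}(q;P)+\mathrm{Reg}(q;Q)\ge\mathrm{Con}_D(P,Q)$.
3. The minimum in (2) is attained. Average regret at most $\bar\delta$ implies $\mathrm{Con}_D(P,\widehat P)\le2\bar\delta$.

We therefore need bets under which distant kernels have large conflict.

### 4.2 Recovery independent of the number of states

A *positive $\alpha$-stable* variable, for $0<\alpha<1$, is a variable $w>0$ with $\mathbb Ee^{-tw}=e^{-t^\alpha}$ for all $t\ge0$.

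**Definition 2 (Collision bets $D_{k,\ell}$).** Draw a bet as follows.

1. Draw a *block* of rows $z_1,\dots,z_\ell$ independently from $\nu$. A run of the block produces a *count table*, which records how often each transition $z\to s'$ occurred. Let $\mathcal Y$ be the set of tables arising from sequences in $\mathcal S^\ell$.
2. Draw independent positive $(1/k)$-stable weights $w_{y,b}$, for $y\in\mathcal Y$ and $b\in\{L,R\}$. Let $W$ be their sum.
3. Independently draw $\lambda\in(0,1)$ with density $6\lambda(1-\lambda)$.

The schedule runs the block $k$ times, producing tables $Y_1,\dots,Y_k$. Both payoffs are zero unless all these tables agree. If they all equal $y$, then

$$f_L=(1-\lambda)\,w_{y,L}/W,\qquad f_R=\lambda\,w_{y,R}/W.$$

These draws are part of the goal shown to the agent. Their distribution does not depend on the kernel.

If a table has law $p$, the branch values are $(1-\lambda)U_L(p)/W$ and $\lambda U_R(p)/W$, where

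$$U_b(p)=\sum_yw_{y,b}\,p(y)^k.$$

Thus $L$ is better exactly when $m(p)>\lambda$, where $m(p)=U_L(p)/(U_L(p)+U_R(p))$. The exponents $k$ and $1/k$ cancel:

$$\mathbb Ee^{-tU_b(p)}=\exp\Big(-t^{1/k}\sum_yp(y)\Big)=e^{-t^{1/k}}.\tag{3}$$

So $m(p)$ has the same law for every $p$, however diffuse. The next lemma shows that it also separates distributions at the Hellinger scale.

**Lemma 2 (Stable weights measure Hellinger distance).** For any finite set $\mathcal Y$ and distributions $p,p'$ on it,

$$\mathbb E_w\big(m(p)-m(p')\big)^2\ge2\delta_kH^2(p,p').$$

For $k=2$, the left side is also at most $H^2(p,p')$.

**Theorem 1 (Average regret $\Rightarrow$ whole transition laws).** Let $P$ be communicating, let $n\ge k\ge2$, and put $\ell=\lfloor n/k\rfloor$. If a policy has average regret at most $\bar\delta<\delta_k$ on $D_{k,\ell}$, then

$$h_\nu^2(\widehat P,P)\le\frac1\ell\,\ln\frac{\delta_k}{\delta_k-\bar\delta}.\tag{4}$$

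In particular, for $k=2$ and $\bar\delta\le1/16$,

$$\boxed{\ \mathrm{TV}_\nu(\widehat P,P)\le9\sqrt{\bar\delta/n}.\ }$$

For $0<\eta\le1/4$, $k=\lceil1/(2\eta)\rceil$ and $\bar\delta\le1/4-\eta$, we have $\mathrm{TV}_\nu(\widehat P,P)\le(3/\eta)\sqrt{\bar\delta/n}$.

**Remark 1 (Independence from the size of the environment).** Bound (4) involves neither $d$ nor $|\mathcal A|$, and needs no lower bound on transition probabilities. It applies when $n$ is far smaller than the number of successors of a single row. At zero regret, two attempts determine every row in the support of $\nu$ exactly.

The accuracy that these bets force is also enough to win them.

**Proposition 1 (Hellinger accuracy is necessary and sufficient).** Let $P$ be communicating and let $Q$ be any kernel. Consider the policy that bets optimally for $Q$ and then acts uniformly at random. Its average regret in $P$ on $D_{2,\ell}$ lies between $\rho/4$ and $3\rho$, where

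$$\rho=1-\big(1-h_\nu^2(P,Q)\big)^\ell.$$

The recovered model also predicts the outcomes of tasks that were never tested.

**Corollary 1 (Multi-step prediction).** Assume the hypotheses of Theorem 1 with $k=2$ and $\bar\delta\le1/16$. Take any policy whose expected number of visits to each row $z$, over $T$ steps in $P$, is at most $KT\nu(z)$. Its $T$-step trajectory laws under $P$ and $\widehat P$ differ in total variation by at most $C\sqrt{KT\bar\delta/n}$.

For bounded $K$, competence on $n$-attempt bets therefore yields a simulator that remains accurate for a number of steps of order $n/\bar\delta$.

### 4.3 Lottery-free goals and finite goal lists

The goals in Nayebi's Theorem 1 are events on trajectories, drawn uniformly from a finite list. We can meet both requirements.

**Theorem 2 (Recovery without lotteries).** Let $n\ge2$. Put $\Lambda=1$ if $n\ge8d^2|\mathcal A|\log_2n$, and $\Lambda=\log_2d$ otherwise. There is a distribution of lottery-free $n$-attempt bets, independent of the kernel, with the following property. For every communicating $P$, average regret at most $\bar\delta<1/256$ implies

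$$\mathrm{TV}_\nu(\widehat P,P)\le C\left(\sqrt{\frac{\Lambda\bar\delta}n}+\frac\Lambda n\right).$$

The theorem includes deterministic environments, which supply no randomness from which to build a lottery.

**Proposition 2 (A finite list suffices).** Let $D$ be a distribution of $n$-attempt bets and let $0<\varepsilon<1$. There is a list of at most $Cd^2|\mathcal A|\,\varepsilon^{-1}\ln(2n/\varepsilon)$ bets from $D$ whose uniform distribution $D'$ satisfies

$$\mathrm{Con}_D(P,Q)\le2\,\mathrm{Con}_{D'}(P,Q)+\varepsilon\qquad\text{for all kernels }P,Q.$$

Consequently, Theorems 1 and 2 hold for such lists, with $\bar\delta$ replaced by $2\bar\delta+\varepsilon/2$ in their regret ranges and error bounds.

For $\varepsilon=1/n$, the list is within an $O(\log n)$ factor of the size of Nayebi's family.

## 5 Limits of selection by binary bets

Call a kernel *admissible* if it is communicating and, at some state, two actions have different next-state laws. This is Nayebi's environment class. Two admissible kernels are *$\bar\delta$-confusable* under $D$ if a single policy has average regret at most $\bar\delta$ in both. Any estimator, even one given the entire policy, errs by at least half their distance on one of them.

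**Theorem 3 (The rate and the threshold are optimal).** Let $D$ be any distribution of $n$-attempt bets.

1. For $0<\bar\delta\le1$, some $\bar\delta$-confusable pair has $\mathrm{TV}_\nu\ge\frac1{30}\sqrt{\bar\delta/n}$.
2. For $\bar\delta>1/4$, some $\bar\delta$-confusable pair has $\mathrm{TV}_\nu\ge1/\big(10\lceil1/(4\bar\delta-1)\rceil\big)$, whatever the value of $n$.
3. If the bets are lottery-free, some $0$-confusable pair has $\mathrm{TV}_\nu=1/(3n)$.

For $n\ge2$ and $\bar\delta\le1/16$, the best guarantee over all bet distributions and estimators is therefore $\Theta(\sqrt{\bar\delta/n})$, uniformly in $\mathcal S$, $\mathcal A$ and $\nu$. Theorem 2 is optimal up to its factors of $\Lambda$.

Collision bets can have very small optimal success probabilities. Some rarity of success is unavoidable.

**Theorem 4 (Likely success forces dependence on $d$).** Let $D$ be a distribution of $n$-attempt bets, each satisfying $\max\{u_L(Q),u_R(Q)\}\ge v>0$ for every kernel $Q$. Put $\omega=n/d+\sqrt{n/d}$. For $0<\bar\delta\le1$, some $\bar\delta$-confusable pair has

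$$\mathrm{TV}_\nu\ge c\min\big\{1,\sqrt{v\bar\delta/\omega}\big\}.$$

Complementary bets satisfy the hypothesis with $v=1/2$. They therefore leave error $\Omega(\sqrt{d\bar\delta/n})$ when $n\ge d$, and constant error when $n\le\bar\delta^2d$. No reweighting of the count-threshold goals, and no better estimator for them, can reproduce Theorem 1 or Theorem 2.

## 6 Discussion

Low average regret on one binary decision per goal can force knowledge of entire transition laws, at a rate that does not deteriorate as the environment grows. Theorem 4 shows that this requires tasks on which success is sometimes rare. Normalized regret holds an agent to the same relative standard on those tasks as on any other.

The results concern the information contained in a policy. Collision bets can have descriptions exponential in $n$, and we do not claim that (2) can be solved efficiently. As in Nayebi's theorem, $n$ counts attempts and excludes the travel between them. We leave open whether the factor $\log d$ in Theorem 2 is necessary.

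## Appendix: Proofs

### A Proof of Lemma 1

Each $T_i$ is a stopping time, and the history through $(S_{T_i},A_{T_i})$ determines $A_0,X_1,\dots,X_{i-1}$. Given that history, on $\{T_i<\infty\}$, the outcome $X_i$ has law $P_{z_i}$. By induction,

$$\Pr(A_0=b,\ T_{n'}<\infty,\ X=x)\le\Pr(A_0=b)\prod_iP_{z_i}(x_i).$$

Uniformly random actions visit every row infinitely often almost surely, because $P$ is finite and communicating. They therefore give equality; Cifuentes (2026) uses the same continuation. Hence $V^\star=\max\{u_L,u_R\}$ and $V^\pi\le q_Gu_L+(1-q_G)u_R$, with equality for the stated policy. This proves part 1.

If $g_G(P)>0>g_G(Q)$, the two integrands in (2) sum to $(1-q_G)|g_G(P)|+q_G|g_G(Q)|$. This is at least the smaller of the two gaps. The opposite sign pattern is symmetric, which proves part 2.

The integrand in (2) is nonnegative, continuous in $Q$ where $\max_bu_b(Q)>0$, and zero elsewhere. It is thus lower semicontinuous, and so is its expectation by Fatou's lemma. The set of kernels is compact, so a minimizer exists. Finally, $\mathrm{Reg}(q;\widehat P)\le\mathrm{Reg}(q;P)\le\bar\delta$, and part 2 gives part 3. ∎

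### B Proof of Lemma 2

Put $\alpha=1/k$, $a_y=p(y)^k$ and $a'_y=p'(y)^k$. Let $\sigma_y=w_{y,L}+w_{y,R}$ and $\zeta_y=w_{y,L}-w_{y,R}$. Then

$$\mu(p):=2m(p)-1=\frac{\langle a,\zeta\rangle}{\langle a,\sigma\rangle}.$$

We compute $\kappa(p,p'):=\mathbb E[\mu(p)\mu(p')]$.

**An exact formula.** Expand the product of the numerators. Each resulting fraction is bounded by one in absolute value. Exchanging $w_{y,L}$ with $w_{y,R}$ negates $\zeta_y$ and preserves both the denominators and the joint law. The off-diagonal terms therefore have mean zero. Using $1/r=\int_0^\infty e^{-sr}ds$ and Tonelli's theorem,

$$\kappa(p,p')=\sum_ya_ya'_y\int_0^\infty\!\!\int_0^\infty\mathbb E\big[\zeta_y^2\,e^{-\langle sa+ta',\sigma\rangle}\big]\,ds\,dt.\tag{5}$$

Terms with $a_ya'_y=0$ are omitted here and in (7).

Let $\Phi(r)=e^{-r^\alpha}$. For $r>0$, we have $\mathbb Ee^{-r\sigma_y}=e^{-2r^\alpha}$ and

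$$\mathbb E[\zeta_y^2e^{-r\sigma_y}]=2\big(\Phi''(r)\Phi(r)-\Phi'(r)^2\big)=2\alpha(1-\alpha)r^{\alpha-2}e^{-2r^\alpha}.\tag{6}$$

Insert (6) into (5), using independence across $y$. Substitute $(s,t)=(rx,r(1-x))$, whose Jacobian is $r$, and define

$$\psi(x)=\sum_{y\in\mathcal Y}\big(xa_y+(1-x)a'_y\big)^\alpha.$$

Since $\int_0^\infty2\alpha r^{\alpha-1}e^{-2r^\alpha\psi}dr=1/\psi$, we obtain

$$\kappa(p,p')=(1-\alpha)\int_0^1\frac{\sum_ya_ya'_y\big(xa_y+(1-x)a'_y\big)^{\alpha-2}}{\psi(x)}\,dx.\tag{7}$$

In particular $\kappa(p,p)=1-\alpha$, so

$$\mathbb E\big(m(p)-m(p')\big)^2=\tfrac12\big(1-\alpha-\kappa(p,p')\big).\tag{8}$$

**Lower bound.** Concavity of $r\mapsto r^\alpha$ gives $\psi(x)\ge\sum_y\big(xp(y)+(1-x)p'(y)\big)=1$. With $\tau_y=\frac12\ln(a_y/a'_y)$, direct integration gives

$$I_y:=(1-\alpha)a_ya'_y\int_0^1\big(xa_y+(1-x)a'_y\big)^{\alpha-2}dx=\sqrt{p(y)p'(y)}\;\frac{\sinh((1-\alpha)\tau_y)}{\sinh\tau_y}.$$

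The last ratio is read as $1-\alpha$ when $\tau_y=0$. It is even in $\tau_y$, and it is at most $1-\alpha$ because $\sinh$ is convex on $[0,\infty)$ and vanishes at zero. Thus

$$\kappa(p,p')\le\sum_yI_y\le(1-\alpha)\big(1-H^2(p,p')\big).$$

The lower bound follows from (8), since $(1-\alpha)/2=2\delta_k$.

**Upper bound for $k=2$.** Suppress the argument $y$ and omit points where $p=p'=0$. Put

$$\Delta=\frac12\sum\frac{(p-p')^2}{p+p'}\le\sum\big(\sqrt p-\sqrt{p'}\big)^2=2H^2(p,p').$$

Now $I_y=pp'/(p+p')$, so $\sum I_y=(1-\Delta)/2$. For $0<x<1$, the number $r=xp+(1-x)p'$ satisfies $r\ge x(1-x)(p+p')$. Hence

$$\sqrt{xp^2+(1-x)p'^2}-r\le\frac{x(1-x)(p-p')^2}{2r}\le\frac{(p-p')^2}{2(p+p')}.$$

Summing gives $\psi(x)\le1+\Delta$. By (7), $\kappa\ge\frac{1-\Delta}{2(1+\Delta)}\ge\frac12-\Delta$. So (8) is at most $\Delta/2\le H^2(p,p')$. ∎

### C Proofs of Theorem 1, Proposition 1 and Corollary 1

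Fix any kernels $P,Q$. Given a block, let $p,p'$ be the laws of its count table under them.

**Averaging over the threshold.** Fix the block and the weights, and write $m=m(p)$ and $m'=m(p')$. The branch values under $P$ are proportional to $(1-\lambda)m$ and $\lambda(1-m)$, and similarly under $Q$. The kernels prefer opposite branches exactly when $\lambda$ lies strictly between $m$ and $m'$.

Suppose $m<\lambda<m'$; the other order is symmetric. Then

$$6\lambda(1-\lambda)|g_G(P)|=6(\lambda-m)\frac{1-\lambda}{1-m},\qquad 6\lambda(1-\lambda)|g_G(Q)|=6(m'-\lambda)\frac\lambda{m'}.\tag{9}$$

Since $m'\le1$ and $m\ge0$,

$$\frac{1-\lambda}{1-m}\ge\frac{m'-\lambda}{m'-m},\qquad\frac\lambda{m'}\ge\frac{\lambda-m}{m'-m}.$$

Both expressions in (9) are therefore at least $6(\lambda-m)(m'-\lambda)/(m'-m)$. This integrates over $(m,m')$ to $(m'-m)^2$. Hence $\mathrm{Con}_{D_{k,\ell}}(P,Q)\ge\mathbb E(m-m')^2$.

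**Averaging over the block.** Under any kernel, sequences with the same count table have the same probability. Therefore

$$\sum_y\sqrt{p(y)p'(y)}=\sum_{x\in\mathcal S^\ell}\prod_i\sqrt{P_{z_i}(x_i)Q_{z_i}(x_i)}=\prod_i\big(1-H^2(P_{z_i},Q_{z_i})\big).$$

The rows are independent, so $\mathbb EH^2(p,p')=1-(1-h_\nu^2(P,Q))^\ell$. Lemma 2 now gives

$$\mathrm{Con}_{D_{k,\ell}}(P,Q)\ge2\delta_k\Big[1-\big(1-h_\nu^2(P,Q)\big)^\ell\Big].\tag{10}$$

**Theorem 1.** Take $Q=\widehat P$. Lemma 1 and (10) give $1-\bar\delta/\delta_k\le(1-h_\nu^2)^\ell\le e^{-\ell h_\nu^2}$, which is (4).

For $k=2$, we have $\delta_2=1/8$ and $\ell\ge n/3$. Also $-\ln(1-x)\le(2\ln2)x$ on $[0,1/2]$. Thus $\mathrm{TV}_\nu^2\le2h_\nu^2\le(96\ln2)\bar\delta/n\le81\bar\delta/n$.

For $k=\lceil1/(2\eta)\rceil$, we have $k\le1/\eta$, $\delta_k-\bar\delta\ge\eta/2$ and $\ell\ge n/(2k)\ge\eta n/2$. The logarithm in (4) is at most $2\bar\delta/\eta$. Hence $\mathrm{TV}_\nu^2\le8\bar\delta/(\eta^2n)$. ∎

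**Proposition 1.** The policy has $\mathrm{Reg}(q;Q)=0$, so Lemma 1 and (10) give regret at least $\rho/4$. It incurs regret only when $\lambda$ lies between $m$ and $m'$. There, in either order, (9) gives $6\lambda(1-\lambda)|g_G(P)|\le6|\lambda-m|$. Its average regret is thus at most $3\,\mathbb E(m-m')^2$, which is at most $3\rho$ by Lemma 2. ∎

**Corollary 1.** We use Foster et al. (2024, Lemma D.2). For any two laws $\mathbb P,\mathbb Q$ of a finite sequence,

$$H^2(\mathbb P,\mathbb Q)\le C_0\,\mathbb E_{\mathbb P}\sum_tH^2\big(\mathbb P_t(\cdot\mid\text{past}),\mathbb Q_t(\cdot\mid\text{past})\big).$$

For our two trajectory laws, the conditional laws of actions agree. The expected sum is therefore at most $KT\,h_\nu^2(P,\widehat P)$. Apply (4) and $\mathrm{TV}\le\sqrt2H$. ∎

### D Proof of Theorem 2

Put $\ell=\lfloor n/(50\Lambda)\rfloor$. We may assume that $\ell$ exceeds any fixed constant, since otherwise the claim is trivial for large $C$. Set

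$$M=\min\{d^\ell,(\ell+1)^{d^2|\mathcal A|}\},\qquad\beta=\lceil2\log_2M+8\log_2\ell\rceil.$$

A block of length $\ell$ has at most $M$ count tables. In both cases of the definition of $\Lambda$, we have $4\log_2M\le n/2$. Hence $4\ell+2\beta\le21\ell+4\log_2M\le n$.

Our distribution $D$ chooses each of the following two types with probability $1/2$.

**Type I.** Draw a bet from $D_{2,\ell}$. Round its payoffs down to multiples of $2^{-\beta}$, obtaining $\tilde f_b$. Independently draw $\ell$ *probe* rows from $\nu$. The schedule has three stages:

1. Attempt each probe twice. Let $z^\circ$ be the first probe whose two outcomes differ, or the first probe if there is none.
2. Make $\beta$ pairs of attempts at $z^\circ$.
3. Make the $2\ell$ attempts of the collision bet.

Fix an order on $\mathcal S$. A pair of unequal outcomes gives a bit according to whether it is increasing. Branch $b$ wins exactly when some probe pair differs, all $\beta$ pairs in stage 2 differ, and the integer in $\{0,\dots,2^\beta-1\}$ formed by their bits is below $2^\beta\tilde f_b$. Here $\tilde f_b$ is evaluated on stage 3.

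Given the first two conditions, the bits are uniform and independent of stage 3. The branch values under $Q$ are therefore those of the rounded bet times a common factor. That factor is positive exactly when some probe row is nondeterministic under $Q$, and in that case it cancels from the normalized gap.

**Type II.** Draw $\ell$ rows independently from $\nu$ and run this block twice, obtaining $X,X'\in\mathcal S^\ell$. Let $Y^*=X$ if $X=X'$, and $Y^*=*$ otherwise. The bet carries a uniformly random labelling $\phi:\mathcal S^\ell\cup\{*\}\to\{L,R\}$. Branch $b$ wins exactly when $\phi(Y^*)=b$.

Both types are lottery-free and use at most $n$ attempts.

**The effect of rounding.** Fix a kernel. Let $u,\tilde u$ be the vectors of branch values before and after rounding, with normalized gaps $g,\tilde g$. We have $\|u-\tilde u\|_\infty\le2^{-\beta}$. If $\tilde u\ne0$, then

$$\left\|\frac u{\|u\|_\infty}-\frac{\tilde u}{\|\tilde u\|_\infty}\right\|_\infty\le\frac{2\cdot2^{-\beta}}{\|u\|_\infty}.$$

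If $\tilde u=0$, then $\|u\|_\infty\le2^{-\beta}$. In both cases,

$$|g-\tilde g|\le\min\{2,\ 4\cdot2^{-\beta}/u_L\}\le4\,(2^{-\beta}/u_L)^{1/8}.$$

Recall that $u_L=(1-\lambda)U_L/W$. A positive $\frac12$-stable variable $w$ is distributed as $1/(2Z^2)$ with $Z$ standard normal, so it has finite moments of orders $\pm1/4$. Given the block, $U_L$ has the law of $w$ by (3), and $W$ has the law of $(2|\mathcal Y|)^2w$. Independence of $\lambda$ and Cauchy–Schwarz give

$$\mathbb Eu_L^{-1/8}\le\mathbb E(1-\lambda)^{-1/8}\,\big(\mathbb EW^{1/4}\big)^{1/2}\big(\mathbb EU_L^{-1/4}\big)^{1/2}\le CM^{1/4}.$$

By the choice of $\beta$, it follows that $\mathbb E|g-\tilde g|\le C/\ell$. The conflict integrand is 1-Lipschitz in each gap. Rounding therefore changes the conflict of any pair of kernels by at most $C_1/\ell$.

By Lemma 1, it remains to bound $\mathrm{TV}_\nu(P,Q)$ for arbitrary kernels with $\mathrm{Con}_D(P,Q)\le2\bar\delta<1/128$.

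**Case 1: under each kernel, the nondeterministic rows have $\nu$-mass at least $1/\ell$.** With probability at least $1-2/e>1/4$, the probes include a nondeterministic row for each kernel. The probes are independent of the collision bet. Type I and (10) thus give

$$2\bar\delta\ge\frac18\left[\frac{1-(1-h_\nu^2)^\ell}4-\frac{C_1}\ell\right].$$

So $1-(1-h_\nu^2)^\ell\le64\bar\delta+4C_1/\ell$, which is at most $1/2$ for large $\ell$. Hence $\ell h_\nu^2\le128\bar\delta+8C_1/\ell$, and $\mathrm{TV}_\nu\le C(\sqrt{\bar\delta/\ell}+1/\ell)$.

**Case 2: under one kernel, say $P$, the set $\mathcal Z$ of deterministic rows has mass above $1-1/\ell$.** We show that $\mathrm{TV}_\nu<4/\ell$. Suppose not. Then $\mathbb E[\mathrm{TV}(P_z,Q_z)\mid z\in\mathcal Z]\ge3/\ell$.

A Type II block lies in $\mathcal Z$ with probability at least $(1-1/\ell)^\ell\ge1/4$. Condition on this event. Under $P$, the variable $Y^*$ equals a fixed sequence $y$. So $P$ prefers $\phi(y)$, with $|g_G(P)|=1$.

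Let $p$ be the law of $X$ under $Q$. Then $p(y)=\prod_i(1-\mathrm{TV}(P_{z_i},Q_{z_i}))$ has conditional mean at most $e^{-3}<1/20$. By Markov's inequality, $p(y)\le1/4$ with conditional probability at least $4/5$.

For such a block, $\Pr_Q(Y^*=y)\le1/16$, and some value $y'\ne y$ has $\Pr_Q(Y^*=y')\ge3/8$. Indeed, if $\max p\le5/8$, take $y'=*$. Otherwise take the maximizer of $p$, which has probability above $25/64$.

With probability at least $1/4$ over the labels, $\phi(y')\ne\phi(y)$ and the remaining values put at least as much $Q$-mass on $\phi(y')$ as on $\phi(y)$. Then $Q$ prefers $\phi(y')$, with $|g_G(Q)|\ge5/16$. Altogether,

$$\mathrm{Con}_D(P,Q)\ge\frac12\cdot\frac14\cdot\frac45\cdot\frac14\cdot\frac5{16}=\frac1{128},$$

a contradiction.

Since $\ell\ge n/(100\Lambda)$, the theorem follows in both cases. ∎

### E Proof of Proposition 2

We use two standard results.

- If $j\ge r$, then $j$ real polynomials of degree at most $n$ in $r$ variables realize at most $(8enj/r)^r$ sign patterns in $\{-,0,+\}^j$. This is Warren's bound in the form given by Goldberg and Jerrum (1995).
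- Let a class of sets have growth function $\Pi$, and let $\mu_N$ be the empirical measure of $N$ independent draws from $\mu$. The probability that some set $E$ in the class has $\mu(E)-\mu_N(E)>\eta\sqrt{\mu(E)}$ is at most $4\Pi(2N)e^{-N\eta^2/4}$ (Anthony and Shawe-Taylor, 1993).

Let $\mu$ be the law of $(G,t)$, where $G\sim D$ and $t$ is independently uniform on $(0,1)$. Let $E_{P,Q}$ be the event that the conflict integrand exceeds $t$. Then $\mu(E_{P,Q})=\mathrm{Con}_D(P,Q)$. This event holds exactly when

$$(1-t)u_L(P)>u_R(P)\quad\text{and}\quad(1-t)u_R(Q)>u_L(Q),$$

or when the same holds with $P$ and $Q$ exchanged. These are four polynomial inequalities of degree at most $n$ in $r=2d^2|\mathcal A|$ variables. Hence $\Pi(2N)\le(64enN/r)^r$ for $N\ge r$.

Take $\eta^2=\varepsilon/2$ and $N=\lceil Cr\varepsilon^{-1}\ln(2n/\varepsilon)\rceil$. For large $C$, the failure probability is at most $\varepsilon/2$. Outside the failure event, $\eta\sqrt\mu\le(\mu+\eta^2)/2$ gives $\mu\le2\mu_N+\varepsilon/2$ on the whole class. Thus

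$$\mathbb E\sup_{P,Q}\big[\mu(E_{P,Q})-2\mu_N(E_{P,Q})\big]\le\varepsilon.$$

Averaging over the sampled values of $t$ inside the supremum can only decrease the left side. It replaces $\mu_N(E_{P,Q})$ by $\mathrm{Con}_{D'}(P,Q)$. Some realization of the list therefore has the required property.

If the average regret on $D'$ is at most $\bar\delta$, the estimator (2) for $D'$ satisfies $\mathrm{Con}_D(P,\widehat P)\le4\bar\delta+\varepsilon$. The proofs of Theorems 1 and 2 use the regret hypothesis only through this conflict. ∎

### F Proof of Theorem 3

All policies in Appendices F and G act uniformly at random after the first step. By Lemma 1, their regret is given by (2).

Split $\mathcal S$ into nonempty sets $\mathcal S_0,\mathcal S_1$. For $\theta\in[1,2]$, define $P^\theta$ as follows. Under action $L$, the next state is uniform on $\mathcal S_1$ with probability $e^\theta/(1+e^\theta)$, and uniform on $\mathcal S_0$ otherwise. Under all other actions, the two sets are exchanged. These kernels are admissible. The logistic function has derivative above $1/10$ on $[1,2]$, so

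$$\mathrm{TV}_\nu(P^\theta,P^{\theta'})\ge|\theta-\theta'|/10.$$

For an integer $J\ge1$, let $\theta_i=1+i/J$ for $0\le i\le J$.

**Part 1.** For each bet, $(1+e^\theta)^{n'}u_b(P^\theta)$ is a polynomial in $e^\theta$ with nonnegative coefficients and degree at most $n$. Its logarithm $F_b$ is either identically $-\infty$ or convex with slopes in $[0,n]$. Bets with both branches identically zero cause no regret and can be ignored. For the others, $F=\max\{F_L,F_R\}$ is convex with slopes in $[0,n]$.

Let $b$ be optimal at an interior grid point $\theta_i$. By convexity,

$$F_b(\theta_{i+1})\ge2F_b(\theta_i)-F_b(\theta_{i-1})\ge2F(\theta_i)-F(\theta_{i-1}).$$

Since $1-e^{-x}\le x$, the regret of $b$ at $\theta_{i+1}$ is at most $F(\theta_{i+1})-2F(\theta_i)+F(\theta_{i-1})$. These second differences telescope, and their sum over $1\le i<J$ is at most $n/J$.

Averaging over $D$, there is an $i$ for which the policy optimal at $\theta_i$ has average regret at most $n/(J(J-1))$ at $\theta_{i+1}$. Take $J=\lceil\sqrt{n/\bar\delta}\,\rceil+1\le3\sqrt{n/\bar\delta}$. This regret is then at most $\bar\delta$, and the distance is at least $1/(10J)\ge\frac1{30}\sqrt{\bar\delta/n}$.

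**Part 2.** Take $J=\lceil1/(4\bar\delta-1)\rceil$. For each grid kernel and each bet, choose an optimal branch, breaking ties toward $L$. On any bet, at most $(J+1)^2/4$ of the $J(J+1)/2$ pairs of kernels disagree. Some pair therefore disagrees with $D$-probability at most $(J+1)/(2J)$.

The policy that follows either member of this pair with probability $1/2$ has regret at most $(J+1)/(4J)\le\bar\delta$ in both. Their distance is at least $1/(10J)$.

**Part 3.** Identify $\mathcal S$ with $\mathbb Z_d$. Under $P$, action $L$ moves $s$ to $s+1$, and all other actions leave $s$ fixed. Under $Q$, the next state is the $P$-successor with probability $1-1/(3n)$, and that successor plus one otherwise. Both kernels are admissible, and $\mathrm{TV}_\nu(P,Q)=1/(3n)$.

On any bet, the unique outcome sequence under $P$ has probability at least $2/3$ under $Q$. If exactly one branch wins on that sequence, it is strictly optimal under both kernels. Otherwise both branches are optimal under $P$. A policy optimal for $Q$ is therefore optimal for $P$. ∎

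### G Proof of Theorem 4

Label the states $1,\dots,d$ and let $J=\lfloor d/2\rfloor$. Given angles $\varphi=(\varphi_{z,j})$, indexed by rows $z$ and $1\le j\le J$, define

$$P^\varphi_z(2j-1)=\frac{1+\frac12\sin\varphi_{z,j}}d,\qquad P^\varphi_z(2j)=\frac{1-\frac12\sin\varphi_{z,j}}d.$$

If $d$ is odd, the last state has probability $1/d$. Draw $\varphi$ uniformly on the torus. Put $\varphi'=\varphi+\sqrt{2t}\,\xi$, where $\xi$ is an independent standard Gaussian vector and $0<t\le1$. Then $\varphi'$ is also uniform, and both kernels are admissible almost surely.

**A curvature bound.** Fix a bet and let $\Gamma(\varphi)=u_L(P^\varphi)-u_R(P^\varphi)$, a trigonometric polynomial. With derivatives taken in $\varphi$, put

$$s_i=\frac{\nabla P^\varphi_{z_i}(X_i)}{P^\varphi_{z_i}(X_i)},\qquad E_i=\frac{\nabla^2P^\varphi_{z_i}(X_i)}{P^\varphi_{z_i}(X_i)},\qquad\Sigma_i=\sum_{i'\le i}s_{i'}.$$

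Under $P^\varphi$, both $s_i$ and $E_i$ have mean zero given the earlier outcomes. Each transition probability depends on at most one angle. For the first or second derivative $\partial$ in $\varphi_{z,j}$,

$$\sum_{x\in\{2j-1,2j\}}\frac{(\partial P_z^\varphi(x))^2}{P_z^\varphi(x)}\le\frac1{4d}\cdot\frac83\le\frac1d.$$

So for any vector $e$ and matrix $B$ determined by the earlier outcomes,

$$\mathbb E[\langle e,s_i\rangle^2\mid X_{<i}]\le\|e\|^2/d,\qquad\mathbb E[\langle B,E_i\rangle^2\mid X_{<i}]\le\|B\|_F^2/d.$$

Fix a symmetric $B$ with $\|B\|_F=1$. The product rule gives

$$\langle B,\nabla^2\Gamma\rangle=\mathbb E\Big[(f_L-f_R)(X)\Big(2\sum_i\langle B\Sigma_{i-1},s_i\rangle+\sum_i\langle B,E_i\rangle\Big)\Big].$$

Orthogonality of martingale differences, applied to each row of $B$, gives $\mathbb E\|B\Sigma_{i-1}\|^2\le(i-1)/d$. By orthogonality again, the two terms in the inner parentheses have $L^2$ norms at most $\sqrt2\,n/d$ and $\sqrt{n/d}$. Since $|f_L-f_R|\le1$, we conclude that $\|\nabla^2\Gamma\|_F\le2\omega$ everywhere.

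**The regret is small.** Passing from $\Gamma(\varphi)$ to $\mathbb E[\Gamma(\varphi')\mid\varphi]$ multiplies the Fourier coefficient at frequency $\mathbf j$ by $e^{-t|\mathbf j|^2}$. By Parseval's identity,

$$\mathbb E\big(\Gamma(\varphi)-\mathbb E[\Gamma(\varphi')\mid\varphi]\big)^2\le t^2\sum_{\mathbf j}|\mathbf j|^4|\widehat\Gamma(\mathbf j)|^2=t^2\,\mathbb E\|\nabla^2\Gamma\|_F^2\le4t^2\omega^2.$$

Let $\chi\in\{\pm1\}$ be the sign of $\Gamma(\varphi)$, with $\chi=1$ at zero. The corresponding branch is optimal under $P^\varphi$. Under $P^{\varphi'}$, it loses success probability $\frac12(|\Gamma(\varphi')|-\chi\Gamma(\varphi'))$. Since $\varphi$ and $\varphi'$ have the same law, this loss has mean

$$\tfrac12\,\mathbb E\big[\chi\,(\Gamma(\varphi)-\Gamma(\varphi'))\big]\le t\omega.$$

Divide by $v$ and average over $D$. The policy optimal for $P^\varphi$ has expected average regret at most $t\omega/v$ in $P^{\varphi'}$.

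**The distance is large.** Let

$$Z=\mathrm{TV}_\nu(P^\varphi,P^{\varphi'})=\frac1{2d}\,\mathbb E_{z\sim\nu}\sum_{j\le J}|\sin\varphi_{z,j}-\sin\varphi'_{z,j}|.$$

Each summand has mean $\frac4\pi\mathbb E|\sin(\sqrt{t/2}\,\xi_{z,j})|\ge c\sqrt t$ and second moment at most $2t$. As $1/3\le J/d\le1/2$, we get $\mathbb EZ\ge c_1\sqrt t$ and $\mathbb EZ^2\le t$. The Paley–Zygmund inequality gives $\Pr(Z\ge c_1\sqrt t/2)\ge c_1^2/4$.

Choose $t=\min\{1,\ c_1^2v\bar\delta/(8\omega)\}$. By Markov's inequality, the average regret exceeds $\bar\delta$ with probability at most $c_1^2/8$. Some realization of $(\varphi,\varphi')$ therefore gives a $\bar\delta$-confusable pair with $Z\ge c_1\sqrt t/2$. ∎
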